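\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\mean}[1]{\overline{#1}}
\newcommand{\diff}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On the gain of entrainment in ribosome flow networks with product kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ribosome flow model (RFM) describes transport with exclusion along a chain of sites. It is now known to have no gain of entrainment (GOE): periodic transition rates never give a larger average output than their constant averages. We determine how far this property extends. We consider directed networks in which every site is connected to a source and a sink, and the flow on an edge is its rate times a smooth increasing function of the upstream density times a smooth decreasing function of the downstream density. Such a network has no GOE for any periodic rates if and only if it is a union of disjoint chains whose kinetics satisfy an explicit monotonicity condition. For acyclic networks, the supremum of the average output over periodic rates with given means equals the concave envelope of the steady-state output. With $n$ sites, it is at most $n+1$ times the steady-state output, and this factor is optimal over our class of kinetics. For the RFM itself, we express the loss caused by periodic rates in terms of the rates alone, up to constant factors that depend only on their means.
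\end{abstract}

\section{Introduction}

In the totally asymmetric simple exclusion process, particles jump forward along a lattice whenever the next site is vacant~\cite{BE}. The ribosome flow model (RFM)~\cite{Reuveni} is a deterministic mean-field version of this process. It tracks the ribosome densities $x_1,\dots,x_n$ along an mRNA molecule. The flow from site $i$ to site $i+1$ is $u_ix_i(1-x_{i+1})$, where $u_i$ is a transition rate, and the flow out of the last site is the protein production rate.

The resources that determine the rates may oscillate, for instance during the cell cycle. When the rates have a common period, all solutions of the RFM approach one periodic solution~\cite{MST}. Let $R_P$ be the average output along this solution, and let $R_C$ be the steady-state output when each rate is replaced by its mean. There is a \emph{gain of entrainment} (GOE) if $R_P>R_C$.

For one site there is no GOE~\cite{AMS,Katriel}, and Ref.~\cite{Katriel} also treats a non-periodic inflow. Ofir, Kriecherbauer, Gr\"une and Margaliot~\cite[Theorem~1]{OKGM} ruled out a GOE in the $n$-dimensional RFM when certain pairs of adjacent rates are proportional, and conjectured that this hypothesis is unnecessary. Ref.~\cite{Katz} showed that the GOE vanishes to first order in the perturbation. Massas and Margaliot~\cite{MM} proved the conjecture, and showed that $R_P=R_C$ only when all the rates are proportional. They asked which other transport systems have no GOE.

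The closest work on this question is by Zhou~\cite{Zhou}, who studied chains with flows $u_ix_ih(x_{i+1})$. Zhou proved that convexity of $h^{-1/2}$ excludes a GOE for every $n$, and that convexity of $x/h(x)$ is necessary and sufficient when $n=1$. For larger $n$, Ref.~\cite{Zhou} analyzes small oscillations using a Jacobi matrix and a Riccati recursion. This yields second-order criteria, including one that is uniform in $n$, and an example with a GOE.

The graph matters as well as the kinetics.

\begin{example}\label{ex:entry}
Add a second entry point to the RFM with two sites:
\begin{align*}
\dot x_1&=u_{01}(1-x_1)-u_{12}x_1(1-x_2),\\
\dot x_2&=u_{12}x_1(1-x_2)+u_{02}(1-x_2)-u_{23}x_2 .
\end{align*}
For $(u_{01},u_{12},u_{02},u_{23})=(\frac43,8,2,4)$ the equilibrium is $(\frac14,\frac12)$, and the output $u_{23}x_2$ is $2$. This rate vector is the average of $(\frac83,16,0,\frac83)$ and $(0,0,4,\frac{16}3)$, whose steady-state outputs are $\frac{16}9$ and $\frac{16}7$. Slow alternation between them gives an average output close to $\frac{128}{63}>2$.
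\end{example}

We prove three theorems. The first two concern the networks with smooth, strictly monotone product kinetics defined in Section~\ref{sec:pre}.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a necessary and sufficient condition on the graph and the kinetics for the absence of a GOE, with no restriction on dimension, period or amplitude. It contains the global no-GOE inequalities of~\cite{OKGM,MM,Zhou}, and extends them to non-periodic rates on finite time intervals.
\item Theorem~\ref{thm:value} determines the supremum of $R_P$ for every acyclic network and every vector of mean rates.
\item Theorem~\ref{thm:cost} gives matching upper and lower bounds for $R_C-R_P$ in the classical RFM. Unlike the identity for this difference in~\cite{MM}, the bounds do not involve the unknown periodic solution.
\end{itemize}
The main tool is a storage function built from a shortest-path problem. In an acyclic network it turns every linear upper bound for the steady-state output into a bound for time-varying rates.

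Section~\ref{sec:pre} introduces the model, Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:disc} describes what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Ribosome Flow Networks}

A \emph{network} consists of sites $1,\dots,n$, a source $0$, a sink $n+1$, and a set $E$ of directed edges $(i,j)$, with $0\le i\le n$, $1\le j\le n+1$, $i\ne j$ and $(i,j)\neq(0,n+1)$. We assume that every site can be reached from the source and can reach the sink. Site $i$ has a density $x_i\in[0,1]$ and \emph{kinetics} $p_i,q_i\in C^1[0,1]\cap C^2(0,1)$ such that
\[
p_i(0)=q_i(1)=0,\qquad p_i'>0>q_i'\ \text{ on }(0,1).
\]
Put $p_0\equiv q_{n+1}\equiv1$. For an edge $a=(i,j)$ with rate $u_a(t)$, let
\[
g_a(x):=p_i(x_i)q_j(x_j),\qquad f_a:=u_ag_a(x).
\]
The dynamics and the output are
\begin{equation}\label{eq:net}
\dot x_i=\sum_{a\text{ into }i}f_a-\sum_{a\text{ out of }i}f_a,\qquad R:=\sum_{a\text{ into }n+1}f_a .
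\end{equation}
For non-negative integrable rates, each $x(0)\in[0,1]^n$ gives a unique absolutely continuous solution, and it stays in $[0,1]^n$. Related models on general graphs are studied in~\cite{VS}.

Paths and cycles are always directed and simple. A \emph{route} is a path from the source to the sink. The network is a \emph{union of chains} if every site has exactly one incoming and one outgoing edge. It then consists of routes with no common sites. When considering one chain with $m$ sites, we number them $1,\dots,m$ in order and give the edge $(i,i+1)$ the index $i\in\{0,\dots,m\}$. The RFM is a single chain with the \emph{RFM kinetics} $p_i(s)=s$, $q_i(s)=1-s$.

A \emph{steady flow} is a vector $\varphi\in\R^E_{\ge0}$ for which inflow equals outflow at each site. Its total flow into the sink is denoted by $|\varphi|$. Every steady flow is a non-negative combination of indicator vectors of routes and cycles~\cite{FF}. Since each edge lies on a walk from the source to the sink, there is a steady flow with all entries positive. In particular, each edge lies on a route or on a cycle.

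\subsection{Gain of Entrainment in a Network}

A \emph{periodic control} is a vector of positive continuous rates with a common period $T>0$. A bar denotes the average over $[0,T]$. The following fact is proved by a standard contraction argument (compare~\cite{MST,VS,Zhou}).

\begin{proposition}\label{prop:entrain}
For every periodic control, \eqref{eq:net} has a unique $T$-periodic solution $\gamma$ in $[0,1]^n$. It lies in $(0,1)^n$ and attracts all solutions. For constant rates it is an equilibrium, and the attraction is uniform on $[0,1]^n$.
\end{proposition}

\begin{proof}
Let $(i,j)$ be an edge into a site, with $p_i(x_i(t))>0$ for all $t>0$. At a zero of $x_j$ at a positive time we would have $\dot x_j>0$, which is impossible. By induction from the source, $x_j(t)>0$ for all sites and all $t>0$. Induction from the sink gives $x_j(t)<1$ in the same way.

The difference of two solutions solves a linear system whose matrix $A(t)$ is the Jacobian averaged over the segment between them. Its off-diagonal entries are non-negative and its column sums are non-positive. For $t>0$, we have $A_{ji}>0$ if $(i,j)\in E$, and column $i$ has a negative sum if $(i,n+1)\in E$. Every site can reach the sink, so the transition matrix over $[0,t]$ is non-negative with all column sums less than one. The time-$T$ map therefore strictly decreases $\ell^1$ distances on the compact cube. Such a map has a unique fixed point, which attracts every orbit~\cite{Edelstein}.

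For constant rates, every time shift of $\gamma$ is a periodic solution, so $\gamma$ is constant. The $\ell^1$ distance to it is non-increasing, and Dini's theorem gives uniform convergence.
\end{proof}

Let $R_P$ be the average of $R$ along $\gamma$. For constant rates $b\in\R_{>0}^E$, let $R_C(b)$ be the output at equilibrium. The equilibrium for the rates $\mean u$ is denoted by $e$. A periodic control $u$ \emph{yields a GOE} if $R_P>R_C(\mean u)$. Define
\[
R^*(b):=\sup\{R_P:\ u\text{ is a periodic control, of any period, with }\mean u=b\}.
\]
Let $\widehat R$ be the concave envelope of $R_C$ on $\R^E_{>0}$. Thus $\widehat R(b)$ is the supremum of $\sum_k\theta_kR_C(b^k)$ over all finite convex combinations $b=\sum_k\theta_kb^k$ of positive vectors.

Finally, for any $x\in(0,1)^n$ and any positive steady flow $\varphi$,
\begin{equation}\label{eq:param}
\text{the rates } b_a=\varphi_a/g_a(x)\text{ have equilibrium }x\text{ and }R_C(b)=|\varphi| .
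\end{equation}
Every $b\in\R^E_{>0}$ has this form.

\section{Main Results}\label{sec:main}

The condition on the kinetics involves the positive functions
\[
M_i:=-\frac{p_i^2\,q_i'}{q_i^2\,p_i'}\qquad\text{on }(0,1).
\]

\begin{definition}
A chain with $m$ sites is \emph{admissible} if there are numbers $\xi_1,\dots,\xi_m>0$ such that, with $\xi_0=\xi_{m+1}=0$,
\begin{equation}\label{eq:adm}
M_i^{\xi_i}\,q_i^{\xi_{i-1}}\,p_i^{-\xi_{i+1}}\ \text{ is non-decreasing on }(0,1),\qquad i=1,\dots,m .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
For any network as in Section~\ref{sec:pre}, the following are equivalent.
\begin{enumerate}[(I)]
\item No periodic control yields a GOE.
\item The network is a union of admissible chains.
\item For every $T>0$, every $x(0)\in[0,1]^n$, and all non-negative integrable rates on $[0,T]$ with positive averages,
\begin{equation}\label{eq:finite}
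\int_0^TR(t)\diff t\le T R_C(\mean u)+\sum_{i=1}^nx_i(0).
\end{equation}
\end{enumerate}
\end{theorem}

For the RFM we have $M_i(s)=s^2/(1-s)^2$, and $\xi_1=\dots=\xi_n=1$ satisfies~\eqref{eq:adm}. For identical sites, a single parameter decides all dimensions at once.

\begin{corollary}\label{cor:all}
Consider the chains in which every site has the kinetics $p,q$. There is no GOE for any length and any periodic control if and only if $Mq^{1/\lambda}p^{-\lambda}$ is non-decreasing on $(0,1)$ for some $\lambda>0$.
\end{corollary}

In the setting of~\cite{Zhou}, where $p(s)=s$ and $q=h$, this function is $s^{2-\lambda}h^{1/\lambda-2}|h'|$. Zhou's sufficient condition is the case $\lambda=2$, and Zhou's one-site criterion is~\eqref{eq:adm} with $m=1$. Other values of $\lambda$ are needed. For example, let $h(s)=(1-s)/(1+rs)$ with $r>3$. Then $(h^{-1/2})''(0)=(1+r)(3-r)/4<0$. However, $\lambda=1$ gives the increasing function $\frac{s}{1-s}+\frac{rs}{1+rs}$, so there is no GOE in any dimension.

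The second theorem measures the gain when there is one.

\begin{theorem}\label{thm:value}
Suppose that the network is acyclic.
\begin{enumerate}[(I)]
\item $R^*(b)=\widehat R(b)$ for every $b\in\R^E_{>0}$.
\item Assertion (III) of Theorem~\ref{thm:main} holds with $\widehat R$ in place of $R_C$.
\item $R^*\le(n+1)R_C$. For each $n$, no smaller factor is valid for all kinetics, even for a chain with $p_i(s)=s$ and $q_1=\dots=q_n$.
\end{enumerate}
\end{theorem}

Thus an acyclic network has no GOE exactly when $R_C$ is concave. For the RFM, this links the inequality of~\cite{MM} to the concavity of $R_C$ proved in~\cite{Poker}.

Acyclicity cannot be omitted. Take $n=2$, the RFM kinetics, and the edges $(0,1)$, $(1,3)$, $(1,2)$, $(2,1)$. Then $R_C(b)=b_{01}b_{13}/(b_{01}+b_{13})$ is concave, but some control yields a GOE by Theorem~\ref{thm:main}.

The behavior in Example~\ref{ex:entry} is typical.

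\begin{corollary}\label{cor:generic}
If an acyclic network with the RFM kinetics is not a union of chains, then $R^*(b)>R_C(b)$ for Lebesgue-almost every $b\in\R^E_{>0}$.
\end{corollary}

The third theorem concerns the classical RFM. Given a periodic control, put
\[
v_i:=\frac{u_i}{\mean u_i},\qquad \sigma:=\frac1{n+1}\sum_{i=0}^nv_i,\qquad \tau(t):=\int_0^t\sigma(s)\diff s,\qquad\omega:=\frac{2\pi}T,
\]
and
\[
D(u):=\sum_{i=0}^n\ \sum_{k\in\mathbb Z\setminus\{0\}}\frac{\big|\,\mean{v_i\exp(-\mathrm ik\omega\tau)}\,\big|^2}{1+k^2\omega^2}.
\]

\begin{theorem}\label{thm:cost}
Consider the RFM with $n$ sites, and fix $b\in\R^{n+1}_{>0}$. There are constants $C_1,C_2>0$, depending only on $n$ and $b$, such that every periodic control with $\mean u=b$, of any period and amplitude, satisfies
\[
C_1D(u)\le R_C(b)-R_P\le C_2D(u).
\]
\end{theorem}

We have $D(u)=0$ exactly when $v_0=\dots=v_n$, which is the equality case found in~\cite{MM}. For any other fixed waveform run at frequency $\omega$, the loss is of exact order $1/(1+\omega^2)$ over the whole range $0<\omega<\infty$.

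We prepare the proofs with four propositions. The first is the classical quasi-steady-state construction of periodic control (see, e.g.,~\cite{Gilbert}).

\begin{proposition}\label{prop:slow}
In every network, $R^*\ge\widehat R$.
\end{proposition}

\begin{proof}
Let $b=\sum_k\theta_kb^k$ be a convex combination with all $\theta_k>0$. Apply the rates $b^k$ in turn for times $\theta_kT$, repeat periodically, and take the moving average over a window of length one. This is a periodic control with mean $b$. For large $T$ it equals $b^k$ on an interval of length $\theta_kT-1$. The uniform attraction in Proposition~\ref{prop:entrain} gives $R_P\to\sum_k\theta_kR_C(b^k)$ as $T\to\infty$.
\end{proof}

Call $c\in\R^E$ a \emph{price vector} if $c^\top b\ge R_C(b)$ for all $b\in\R_{>0}^E$. This forces $c\ge0$. The function $R_C$ is homogeneous of degree one and bounded above by a linear function. Hence $\widehat R$ is finite, concave and homogeneous. It has a supergradient $c$ at each $b$, and homogeneity gives $c^\top b=\widehat R(b)$. Therefore
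\begin{equation}\label{eq:dual}
\widehat R(b)=\min\{c^\top b:\ c\text{ is a price vector}\}.
\end{equation}
By~\eqref{eq:param}, a price vector satisfies
\begin{equation}\label{eq:flowineq}
\sum_{a\in E}\frac{c_a\varphi_a}{g_a(x)}\ge|\varphi|,\qquad x\in(0,1)^n,
\end{equation}
for all positive steady flows, and by continuity for all steady flows. For a path $\pi$, let $\Phi_\pi(x):=\sum_{a\in\pi}c_a/g_a(x)$. A special case of~\eqref{eq:flowineq} is
\begin{equation}\label{eq:route}
\Phi_\pi(x)\ge1\qquad\text{for all routes }\pi\text{ and all }x\in(0,1)^n .
\end{equation}

The key step is that, in an acyclic network, the static inequalities~\eqref{eq:route} control the dynamics. The proof uses dissipativity in the sense of Willems~\cite{Willems}, with a density-dependent version of the node potentials of network flow theory~\cite{FF}.

\begin{proposition}\label{prop:storage}
Suppose that the network is acyclic and that $c\ge0$ satisfies~\eqref{eq:route}. There is a function $S$ on $[0,1]^n$, with $0\le S(x)\le\sum_ix_i$, such that for all non-negative integrable rates,
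\begin{equation}\label{eq:diss}
S(x(T))-S(x(0))+\int_0^TR\diff t\le\int_0^Tc^\top u\diff t .
\end{equation}
In particular, $c$ is a price vector.
\end{proposition}

\begin{proof}
Fix a site $j$ and $s\in[0,1]$. Consider all pairs $(\pi,y)$, where $\pi$ is a path from the source to $j$, $y\in[0,1]^n$, $y_j=s$, and $g_a(y)>0$ for all $a\in\pi$. Set
\[
W_j(s):=\min\Big\{1,\ \inf_{(\pi,y)}\Phi_\pi(y)\Big\},
\]
with $\inf\emptyset=\infty$. Put $W_0\equiv0$ and $W_{n+1}\equiv1$. The variable $s$ enters only through $q_j(s)$ in the last edge. Hence $W_j$ is non-decreasing, with values in $[0,1]$.

We claim that for every edge $a=(i,j)$ and every $x\in[0,1]^n$,
\begin{equation}\label{eq:bellman}
g_a(x)\big(W_j(x_j)-W_i(x_i)\big)\le c_a .
\end{equation}
This is clear if $g_a(x)=0$ or $W_i(x_i)=1$. Otherwise, take a pair $(\pi,y)$ in the definition of $W_i(x_i)$, using the empty path if $i=0$. By acyclicity, $\pi$ does not visit $j$.

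If $j$ is a site, we may thus set $y_j=x_j$ and append $a$ to $\pi$. This gives $W_j(x_j)\le\Phi_\pi(y)+c_a/g_a(x)$. If $j$ is the sink, the same inequality follows from~\eqref{eq:route}, which extends by continuity to boundary points where the denominators are positive. Taking the infimum over $(\pi,y)$ proves~\eqref{eq:bellman}.

Multiply~\eqref{eq:bellman} by $u_a$ and sum over the edges. By~\eqref{eq:net},
\[
\sum_{i=1}^nW_i(x_i)\dot x_i+R\le c^\top u .
\]
Let $S(x):=\sum_{i=1}^n\int_0^{x_i}W_i(s)\diff s$. The change of variables formula applies because $W_i$ is bounded and Borel and $x_i$ is absolutely continuous. Integration therefore gives~\eqref{eq:diss}. Applying~\eqref{eq:diss} at an equilibrium shows that $c$ is a price vector.
\end{proof}

For the next two propositions, define on $(0,1)$
\[
\alpha_i:=\frac{p_i'}{p_i}>0,\qquad\beta_i:=-\frac{q_i'}{q_i}>0,\qquad\kappa_i:=\frac{\beta_i}{\alpha_i}=\frac{M_iq_i}{p_i},\qquad\nu_i:=\frac{M_i'}{M_i}.
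\]
For a route $\pi$ and $e\in(0,1)^n$, let $w^\pi_a(e)$, $a\in\pi$, be the unique numbers that sum to one and satisfy
\begin{equation}\label{eq:weights}
w^\pi_{a'}(e)=\kappa_i(e_i)\,w^\pi_a(e)
\end{equation}
whenever $\pi$ enters site $i$ by $a$ and leaves it by $a'$. They are positive. For chains, these are the weights used in~\cite{MM,Zhou}.

Setting $\mu_i=\xi_{i-1}/\xi_i$ and $\lambda_i=\xi_{i+1}/\xi_i$ shows that a chain is admissible if and only if there are $\mu_i,\lambda_i\ge0$ with
\begin{equation}\label{eq:adm2}
\mu_1=\lambda_m=0,\qquad\lambda_i\mu_{i+1}=1\ \ (i<m),\qquad\nu_i\ge\mu_i\beta_i+\lambda_i\alpha_i\ \text{ on }(0,1)\ \ (i\le m).
\end{equation}
The last condition says that $N_i:=M_iq_i^{\mu_i}p_i^{-\lambda_i}$ is non-decreasing.

\begin{proposition}\label{prop:suff}
In a union of admissible chains, $\widehat R=R_C$.
\end{proposition}

\begin{proof}
Since $R_C$ is a sum over the chains, and a sum of concave functions is concave, it suffices to treat one chain $\pi$. Fix $b$ with equilibrium $e$, and put $w_i:=w^\pi_i(e)$ and $c_i:=w_ig_i(e)$. Then $c^\top b=R_C(b)$. By~\eqref{eq:dual} and Proposition~\ref{prop:storage}, it is enough to show that
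\[
\Phi_\pi(x)=\sum_{i=0}^m\frac{w_i}{P_iQ_{i+1}}\ge1,\qquad\text{where } P_i:=\frac{p_i(x_i)}{p_i(e_i)},\quad Q_i:=\frac{q_i(x_i)}{q_i(e_i)},
\]
and $P_0=Q_{m+1}=1$.

Let $\ell_\lambda(r):=\int_1^rs^{\lambda-2}\diff s$. For $P,Q,\lambda>0$ we have
\begin{equation}\label{eq:young}
\frac1{PQ}\ge1-\ell_\lambda(P)-\ell_{1/\lambda}(Q).
\end{equation}
For $\lambda=1$ this is the inequality $1/r\ge1-\log r$. For $\lambda>1$ it rearranges to the weighted arithmetic--geometric mean inequality
\[
Q^{1/\lambda-1}\le\frac{\lambda-1}{\lambda}\cdot\frac1{PQ}+\frac1\lambda P^{\lambda-1}.
\]
The case $\lambda<1$ follows by exchanging $P$ and $Q$.

Use~\eqref{eq:young} with $\lambda=\lambda_i$ on each edge $1\le i<m$. On the edges $0$ and $m$, use the identity $1/r=1-\ell_0(r)$. Collecting the terms by site gives
\[
\Phi_\pi(x)\ge1-\sum_{i=1}^m\big[w_{i-1}\ell_{\mu_i}(Q_i)+w_i\ell_{\lambda_i}(P_i)\big].
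\]
The $i$th bracket depends only on $x_i$ and vanishes at $e_i$. By~\eqref{eq:weights}, its derivative is
\[
w_i\,\alpha_i(x_i)\,P_i^{\lambda_i-1}\Big(1-\frac{N_i(x_i)}{N_i(e_i)}\Big).
\]
This is non-negative for $x_i<e_i$ and non-positive for $x_i>e_i$. So every bracket is non-positive, and $\Phi_\pi\ge1$.
\end{proof}

\begin{proposition}\label{prop:contact}
In any network, suppose that $\widehat R(b)=R_C(b)$. Let $e$ be the equilibrium for $b$, let $c$ attain the minimum in~\eqref{eq:dual}, and put $w_a:=c_a/g_a(e)$. Then $w_a=0$ on every cycle. For every route $\pi$, the point $e$ minimizes $\Phi_\pi$, and $w_a=w_a^\pi(e)>0$ for all $a\in\pi$.
\end{proposition}

\begin{proof}
By~\eqref{eq:flowineq}, the linear function $\varphi\mapsto\sum_aw_a\varphi_a-|\varphi|$ is non-negative on steady flows. It vanishes at the positive steady flow $\varphi^0_a=b_ag_a(e)$. For any steady flow $\varphi$ and small $\varepsilon>0$, the vector $\varphi^0-\varepsilon\varphi$ is a steady flow. Hence the function vanishes on all steady flows.

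It follows that the $w_a\ge0$ sum to zero on each cycle and to one on each route. By~\eqref{eq:route}, $e$ minimizes $\Phi_\pi$. If $\pi$ enters site $i$ by $a$ and leaves it by $a'$, then $0=\partial_i\Phi_\pi(e)=w_a\beta_i(e_i)-w_{a'}\alpha_i(e_i)$. This is~\eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (II). By Proposition~\ref{prop:suff} and~\eqref{eq:dual}, there is a price vector with $c^\top\mean u=R_C(\mean u)$. Then~\eqref{eq:diss} gives (III). Assertion (III) implies (I) by applying~\eqref{eq:finite} to $\gamma$ over $k$ periods and letting $k\to\infty$.

Now assume (I). Proposition~\ref{prop:slow} gives $\widehat R=R_C$. Fix a positive steady flow $\varphi$. By~\eqref{eq:param}, Proposition~\ref{prop:contact} applies at \emph{every} $e\in(0,1)^n$, with $b_a=\varphi_a/g_a(e)$. In particular, no edge of a route lies on a cycle, so the edges of the routes form an acyclic graph. We derive (II) in three steps.

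\emph{Step 1: distinct routes have no common site.}
Suppose that two distinct routes meet at a site. Follow the first up to this site and the second afterwards. By the acyclicity just noted, the result is a route. It shares an edge with both routes and differs from at least one of them. So there are routes $\pi\ne\pi'$ with a common edge $a$. A path in an acyclic graph is determined by its vertex set, so we may assume that some site $j$ lies on $\pi$ but not on $\pi'$.

Proposition~\ref{prop:contact} gives
\begin{equation}\label{eq:match}
w_a^\pi(e)=w_a^{\pi'}(e)
\end{equation}
for all $e$. The right-hand side does not depend on $e_j$. By~\eqref{eq:weights},
\begin{equation}\label{eq:depend}
1/w_a^\pi(e)=A+B\,\kappa_j(e_j)^{\pm1},
\end{equation}
where $A,B>0$ do not depend on $e_j$, and the sign is determined by whether $a$ precedes $j$. Hence $\kappa_j$ is a positive constant. But then $q_jp_j^{\kappa_j}$ is a positive constant on $(0,1)$, which contradicts $p_j(0)=0$.

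\emph{Step 2: there are no cycles.}
Suppose that $K$ is a strongly connected component with at least two sites. Take any path from the source that meets $K$ only at its last vertex $i$, and any path to the sink that meets $K$ only at its first vertex $i'$. A common vertex of the two paths must belong to $K$. If $i\ne i'$, joining them inside $K$ would give a route with an edge on a cycle. Thus $i=i'$ for every choice of the two paths. Consequently $i$ lies on a route $\pi$, and no other site of $K$ lies on any route. Choose an edge $(i,j)$ inside $K$.

We use site $j$ as a buffer. Fix $e$, and let $b,c$ be as in Proposition~\ref{prop:contact}. For small $\varepsilon,\delta>0$, define
\[
f_a(t):=\begin{cases}
\varphi_a-\varepsilon\sin t,&a\in\pi\text{ before }i,\\
\varphi_a+\varepsilon\sin t,&a\in\pi\text{ after }i,\\
\varphi_a-2\varepsilon\sin t-\delta\cos t,&a=(i,j),\\
\varphi_a,&\text{otherwise}.
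\end{cases}
\]
Let $\gamma_i:=e_i+\delta\sin t$, let $\gamma_j:=e_j+2\varepsilon\cos t-\delta\sin t$, and let $\gamma_k:=e_k$ at all other sites. These functions satisfy the balance equations in~\eqref{eq:net}. Hence $\gamma$ is the periodic solution for the periodic control $u_a:=f_a/g_a(\gamma)$, and $R_P=|\varphi|=c^\top b$.

An edge on no route lies on a cycle, so it has $c_a=0$. An edge of a route that does not touch $i$ has $\mean u_a=b_a$. By Step~1, the only remaining edges are the edges $a$ and $a'$ by which $\pi$ enters and leaves $i$. For these,
\[
\mean u_a=b_a-\frac{\varepsilon\delta\,\beta_i(e_i)}{2g_a(e)}+O(\delta^2),\qquad
\mean u_{a'}=b_{a'}-\frac{\varepsilon\delta\,\alpha_i(e_i)}{2g_{a'}(e)}+O(\delta^2),
\]
and $c_a,c_{a'}>0$. Fix $\varepsilon$ and take $\delta$ small. Then $R_C(\mean u)\le c^\top\mean u<c^\top b=R_P$, which contradicts (I).

Every edge now lies on a route. By Step~1, the network is a union of chains.

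\emph{Step 3: each chain is admissible.}
This step uses a Jacobi matrix and a Riccati recursion, as does the small-amplitude analysis in~\cite{Zhou}. Fix a chain $\pi$ with $m$ sites and a point $e$, and take $c,w$ from Proposition~\ref{prop:contact}. We have
\[
\partial_i\Phi_\pi=\frac{p_i'}{p_i^2}\Big(\frac{c_{i-1}M_i}{p_{i-1}}-\frac{c_i}{q_{i+1}}\Big),
\]
and the bracket vanishes at $e$. The Hessian $H$ of $\Phi_\pi$ at $e$ is therefore tridiagonal, with
\[
H_{ii}=w_i\alpha_i\nu_i,\qquad H_{i,i+1}=-w_i\alpha_i\beta_{i+1}\ne0 .
\]
Here each function with index $i$ is evaluated at $e_i$.

Since $e$ is a minimizer, $H$ and its successive Schur complements are positive semidefinite. In such a matrix a zero diagonal entry forces a zero row. So the first $m-1$ pivots of Gaussian elimination are positive, and the last is non-negative. Write the $i$th pivot as $w_i\alpha_i^2\rho_i$. Using $w_{i-1}\beta_i=w_i\alpha_i$, the recursion for the pivots becomes
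\begin{equation}\label{eq:riccati}
\alpha_1\rho_1=\nu_1,\qquad\alpha_i\rho_i=\nu_i-\frac{\beta_i}{\rho_{i-1}},\quad i=2,\dots,m .
\end{equation}
Thus $\rho_i$ depends only on $e_1,\dots,e_i$.

For $i<m$, let $\lambda_i$ be the infimum of $\rho_i$ over all $e$. Choosing $e_{i+1}=\frac12$ in $\rho_{i+1}\ge0$ gives $1/\rho_i\le\nu_{i+1}(\frac12)/\beta_{i+1}(\frac12)$, so $\lambda_i>0$. Put $\mu_{i+1}:=1/\lambda_i$ and $\mu_1=\lambda_m:=0$. In~\eqref{eq:riccati}, use $\rho_i\ge\lambda_i$ and keep $e_i$ fixed. If $i\ge2$, vary $e_1,\dots,e_{i-1}$ so that $\rho_{i-1}\to\lambda_{i-1}$. We obtain $\nu_i\ge\mu_i\beta_i+\lambda_i\alpha_i$ at every $e_i\in(0,1)$, which is~\eqref{eq:adm2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\mathcal C$ be the set of $(\mu,\lambda)\in\R_{\ge0}^2$ with $\nu\ge\mu\beta+\lambda\alpha$ on $(0,1)$. It is compact and convex, and a point remains in it when a coordinate is decreased towards zero. The stated condition is that $(1/\lambda,\lambda)\in\mathcal C$ for some $\lambda>0$. If it holds, then~\eqref{eq:adm2} holds for every $m$, with $\lambda_i=\lambda$ for $i<m$.

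Conversely, suppose that~\eqref{eq:adm2} holds for every $m$. The average of the $m$ points $(\mu_i,\lambda_i)$ lies in $\mathcal C$. By the Cauchy--Schwarz inequality, the product of its coordinates is at least $(1-1/m)^2$. By compactness, $\mathcal C$ contains a point with $\mu\lambda\ge1$, and then $(1/\lambda,\lambda)\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $c$ attain the minimum in~\eqref{eq:dual} at $\mean u$. Inequality~\eqref{eq:diss} gives (II). Along $\gamma$ the terms with $S$ cancel, so $R_P\le\widehat R(\mean u)$. Together with Proposition~\ref{prop:slow}, this proves (I).

For (III), let $e$ be the equilibrium for $b$, and put $c_a:=g_a(e)$. Given a route and $x\in(0,1)^n$, let $j$ be its first site with $x_j\ge e_j$, or the sink if there is none. The edge $a$ of the route that enters $j$ has $g_a(x)\le g_a(e)$. Hence~\eqref{eq:route} holds, and $c$ is a price vector by Proposition~\ref{prop:storage}. The equilibrium flow is a combination of routes of total weight $R_C(b)$, each with at most $n+1$ edges. Therefore
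\[
\widehat R(b)\le c^\top b=\sum_ab_ag_a(e)\le(n+1)R_C(b).
\]

To prove optimality, let $0<\varepsilon<\frac12$ and $s_0:=\varepsilon(1-\varepsilon)$. Choose a smooth $h$ with $h'<0$ and
\[
h(0)=1,\qquad h(s_0)=\tfrac12,\qquad h(\varepsilon)=\varepsilon,\qquad h(\tfrac12)=s_0,\qquad h(1)=0 .
\]
Take the chain with $p_i(s)=s$ and $q_i=h$. Let $e:=(\varepsilon,\dots,\varepsilon)$ and $b_i:=1/g_i(e)$. For $k=0,\dots,n$, let $x^k$ have its first $k$ entries equal to $s_0$ and the others equal to $\frac12$, and let $b^k_i:=1/g_i(x^k)$. By~\eqref{eq:param}, $R_C(b)=R_C(b^k)=1$. Moreover,
\[
\frac{b_k^k}{b_k}\le\frac1{(1-\varepsilon)^2},\qquad\frac{b_i^k}{b_i}\le\frac{2\varepsilon}{1-\varepsilon}\quad(i\ne k).
\]
So $\sum_kb^k\le(1+O(\varepsilon))b$ entrywise. Every price vector therefore satisfies $(1+O(\varepsilon))c^\top b\ge n+1$. By~\eqref{eq:dual}, $R^*(b)/R_C(b)\to n+1$ as $\varepsilon\to0$.
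\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Every edge lies on a route, so two distinct routes share a site. Choose $\pi,\pi',a,j$ as in Step~1 above. If $R^*(b)=R_C(b)$, then the equilibrium satisfies~\eqref{eq:match}, by Propositions~\ref{prop:slow} and~\ref{prop:contact}. Here $\kappa_j(s)=s/(1-s)$ is injective. By~\eqref{eq:depend}, at most one $e_j$ solves~\eqref{eq:match} when the other coordinates are fixed. Thus $e$ lies in a fixed null set.

The $n$ balance equations are independent, because every site is connected to the sink. So the positive steady flows form an open subset of a space of dimension $|E|-n$. The map $(\varphi,e)\mapsto b$ in~\eqref{eq:param} is then a smooth map between spaces of equal dimension, and it takes null sets to null sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Use $\tau$ as the time variable. This replaces $u$ by $u/\sigma$ and preserves $T$, $\mean u$, $R_P$ and $D(u)$. We may therefore assume that $\sigma\equiv1$, so $0<v_i\le n+1$.

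The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ below depend only on $n$ and $b$. For a periodic function, $\|\cdot\|$ denotes the root mean square of its Euclidean norm. Let $z:=\gamma-e$, with $z_0=z_{n+1}=0$. Let $y_i$ be the $T$-periodic solution of
\[
\dot y_i+y_i=v_i-1,\qquad i=0,\dots,n .
\]
Then $\sum_iy_i=0$, and $D(u)=\|y\|^2$ by Parseval's identity. We will show that $R_C-R_P\asymp\|z\|^2$ and that $\|z\|\asymp\|y\|$.

\emph{Step 1: the identity of Massas and Margaliot.}
We rederive~\cite[Proposition~7]{MM}. Take $w_i,P_i,Q_i$ as in the proof of Proposition~\ref{prop:suff}, evaluated along $\gamma$. Then $f_i=R_Cv_iP_iQ_{i+1}$ and $\mean f_i=R_P$. Also $w_iz_i/e_i=w_i(P_i-1)=w_{i-1}(1-Q_i)$, so
\[
\frac{\mathrm d}{\mathrm dt}\sum_{i=1}^n\frac{w_iz_i^2}{2e_i}=\sum_{i=0}^nw_if_i(2-P_i-Q_{i+1}).
\]
Averaging gives
\[
R_C-R_P=R_C\sum_{i=0}^nw_i\,\mean{v_iF(P_i,Q_{i+1})},\qquad F(P,Q):=1-PQ(3-P-Q).
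\]
By the arithmetic--geometric mean inequality, $F>0$ on $\R_{\ge0}^2$ except at $(1,1)$. There $F$ vanishes and has a positive definite Hessian. The pairs $(P_i,Q_{i+1})$ lie in a compact set determined by $e$. Hence
\[
R_C-R_P\asymp\mathcal E:=\sum_{i=0}^n\mean{v_i(z_i^2+z_{i+1}^2)} .
\]

\emph{Step 2: $\mathcal E\asymp\|z\|^2$.}
Clearly $\mathcal E\lesssim\|z\|^2$. The reverse bound needs an argument, since the $v_i$ may be arbitrarily small. Put $r_i:=f_i-R_Cv_i$. Then $|r_i|\lesssim v_i(|z_i|+|z_{i+1}|)$ and $|\dot z_i|\lesssim v_{i-1}+v_i$. Thus $\|r_i\|^2\lesssim\mathcal E$ and $\|z_i\dot z_i\|^2\lesssim\mathcal E$. The RFM equations read
\begin{equation}\label{eq:vdiff}
R_C(v_{j-1}-v_j)=\dot z_j-r_{j-1}+r_j,\qquad j=1,\dots,n.
\end{equation}
Multiply by $z_i^2$, average, and integrate by parts. Since $|z_i|\le1$,
\[
R_C\big|\mean{(v_{j-1}-v_j)z_i^2}\big|=\big|2\,\mean{z_jz_i\dot z_i}+\mean{(r_{j-1}-r_j)z_i^2}\big|\lesssim\sqrt{\mathcal E}\,\|z\| .
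\]
Because $\sigma\equiv1$, the function $1-v_i$ is a fixed linear combination of the differences $v_{j-1}-v_j$. Writing $z_i^2=v_iz_i^2+(1-v_i)z_i^2$ gives $\|z\|^2\lesssim\mathcal E+\sqrt{\mathcal E}\|z\|$. Hence $\|z\|^2\lesssim\mathcal E$.

\emph{Step 3: $\|y\|\lesssim\|z\|$.}
Apply $(1+\frac{\mathrm d}{\mathrm dt})^{-1}$ to~\eqref{eq:vdiff}. The Fourier multipliers $1/(1+\mathrm ik\omega)$ and $\mathrm ik\omega/(1+\mathrm ik\omega)$ have modulus at most one. Therefore
\[
R_C\|y_{j-1}-y_j\|\le\|z_j\|+\|r_{j-1}\|+\|r_j\|\lesssim\|z\|.
\]
The claim follows from $\sum_iy_i=0$.

\emph{Step 4: $\|z\|\lesssim\|y\|$.}
Write the RFM as $\dot x=\sum_iv_iG_i(x)$, where the $G_i$ are polynomial vector fields of degree at most two that depend only on $b$. Their sum $G$ vanishes at $e$. As in the method of averaging, let $\zeta:=z-\sum_iy_iG_i(\gamma)$. Since $v_i-\dot y_i=1+y_i$ and $\dot\gamma=O(1)$, we have $\dot\zeta=G(\gamma)+O(|y|)$.

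The degree of $G$ is at most two, so $G(\gamma)=Jz$, where $J(t)$ is the Jacobian of $G$ at $\eta:=(\gamma+e)/2$. Hence
\[
\dot\zeta=J\zeta+O(|y|).
\]
Put $\eta_0:=1$, $\eta_{n+1}:=0$, $A_i:=b_i(1-\eta_{i+1})$ and $B_i:=b_{i-1}\eta_{i-1}$. The matrix $J$ is tridiagonal, with $J_{ii}=-A_i-B_i$, $J_{i+1,i}=A_i$ and $J_{i-1,i}=B_i$. At each site, $\eta_i\le(1+e_i)/2<1$. So there is $L\ge1$, depending only on $b$, with $LA_i\ge B_i+1$ for all $i$ and $t$. For $d_i:=\sum_{j=i}^nL^j$ we get
\[
\sum_jd_jJ_{ji}\le-L^iA_i+L^{i-1}B_i\le-1 .
\]
The off-diagonal entries of $J$ are non-negative. Thus the periodic Lipschitz function $V:=\sum_id_i|\zeta_i|$ satisfies $\dot V\le-V/d_1+O(|y|)$ almost everywhere. Multiplying by $V$ and averaging gives $\|V\|\lesssim\|y\|$. Finally, $\|z\|\lesssim\|\zeta\|+\|y\|\lesssim\|y\|$.
\end{proof}

\section{Discussion}\label{sec:disc}

For networks with product kinetics, Theorem~\ref{thm:main} answers the question raised in~\cite{MM}. The proof exhibits two ways in which periodic rates can help. The first is slow alternation between steady states, which is profitable when $R_C$ is not concave. Any branching or merging of routes has this effect, and in an acyclic network no other strategy does better in the long run. The second is pumping through a cycle, which keeps the density of a site low while it receives particles and high while it releases them.

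Several questions remain. We have no formula for $R^*$ in networks with cycles. The supremum in Theorem~\ref{thm:value} allows all the rates to vary and the period to be arbitrarily long. If the period is prescribed, or some rates must stay constant, the theorem gives only an upper bound. Finally, we have not determined how the best constants in Theorem~\ref{thm:cost} depend on the length of the chain.

\end{document}
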